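# The Optimal Sample Complexity of Learning Conditional Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to predict the average label in the neighborhood of a test point. First, in the realizable model of Bressan et al. (2026), we characterize the sample complexity up to universal constants for every neighborhood graph and every concept class. This closes the three logarithmic gaps between their upper and lower bounds. Second, we give the corresponding characterization for noisy labels and arbitrary weighted neighborhoods. Finally, we show that the previously studied parameters cannot give a sharp answer: each of the three logarithms occurs for some graphs and is absent for others.

## 1 Introduction

Many quantities used to assess a model are averages over neighborhoods. The precision of an anchor explanation measures how often nearby points receive the same prediction (Ribeiro et al., 2018), and a fairness audit compares average outcomes across overlapping groups. Usually one sample has to serve all the neighborhoods, so the way they overlap affects how well these averages can be estimated.

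Bressan et al. (2026) formalized this task as *learning conditional averages*. A directed graph gives each point $x$ a neighborhood $N[x]\ni x$. The learner sees a sample from an unknown distribution $\mu$, labeled by an unknown concept $c\in\mathcal C$. With probability $1-\delta$, it must predict $\mathbb E[c(X')\mid X'\in N[x]]$ to mean squared error $\epsilon$. They proved that the sample complexity satisfies

$$
\Omega\left(\frac{\alpha_1+\alpha_2/\log\alpha_2+\log(1/\delta)}{\epsilon}\right)\le m(\epsilon,\delta)\le O\left(\frac{\alpha_1+\alpha_2\log(1/\epsilon)}{\epsilon}\,\log\frac1\delta\right).\tag{1}
$$

Here $\alpha_1$ is the size of the largest independent set shattered by $\mathcal C$. The parameter $\alpha_2$ is the size of the largest independent set in which, for some $c\in\mathcal C$, every point has a neighbor of the opposite label. These bounds characterize learnability. They leave the optimal rate open by factors of $\log\alpha_2$, $\log(1/\epsilon)$ and $\log(1/\delta)$.

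Our first result, Theorem 1, gives that rate for every graph and class:

$$
m(\epsilon,\delta)=\Theta\Bigg(\underbrace{\frac{\alpha_1}{\epsilon}}_{\text{Class term}}+\underbrace{\frac{\beta_\epsilon}{\epsilon}}_{\text{Separation term}}+\underbrace{\frac{\sigma\log(1/\delta)}{\epsilon}}_{\text{Sharing term}}\Bigg).
$$

Our second result, Theorem 2, gives the same formula without the class term when labels are arbitrary random variables in $[0,1]$ and neighbors are weighted by a kernel. The two new parameters describe different aspects of overlap.

- *Separation term:* $\beta_\epsilon$ counts the neighborhoods whose averages can be varied separately, when their masses may differ by a factor of $1/\epsilon$.
- *Sharing term:* $\sigma$ measures how many such neighborhoods can depend on the same observations. An unlucky sample makes all of their estimates wrong together.

Our contributions are as follows.

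1. We prove matching upper and lower bounds in the realizable model. One learner, which does not use $\epsilon$, $\delta$ or the parameters, attains the upper bound (Section 4).
2. We extend the characterization to noisy labels and weighted neighborhoods (Section 5).
3. We give four graphs with the same $\alpha_1$ and $\alpha_2$ and four different sample complexities (Section 6).
4. We show that conditional averages are Lipschitz in the Hellinger distance, and turn this into a sharp tail bound by reweighting the sample (Lemmas 4.2 and 4.3).

## 2 Related Work

**Conditional averages:** The closest work is Bressan et al. (2026). We use their model and their idea of combining empirical averages with the one-inclusion predictor. We also use their greedy construction of independent sets in Appendix A. Uniform convergence bounds for conditional averages (Grünewälder, 2018; Balsubramani et al., 2019) depend on the complexity of the neighborhoods as a set system, which can be infinite for learnable problems. Dasgupta et al. (2022) and Bhattacharjee and von Luxburg (2024) study related estimation problems for local explanations.

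**Graph parameters:** Sums of inverse neighborhood masses arise in online learning with feedback graphs, where directed graphs also cost a logarithm beyond the independence number (Alon et al., 2017). The factor $\log\alpha_2$ is related to unique coverage (Demaine et al., 2008). Our tree example adapts a construction of Attali et al. (2018).

**Optimal confidence bounds:** In ordinary PAC learning, the optimal rate is $(\mathrm{VC}+\log(1/\delta))/\epsilon$ (Hanneke, 2016). Aden-Ali et al. (2023) derive such rates from deterministic leave-one-out bounds, using a forward and a backward martingale. We use their argument, but our leave-one-out error is random and needs its own tail bound. For this we condition on the failure event and apply the chain rule for relative entropy, following Marton (1996). The role of the Hellinger modulus goes back to Donoho and Liu (1991). Our parameters play roles similar to the trace and operator norm in mean estimation (Lugosi and Mendelson, 2019).

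## 3 Separation and Sharing

We describe neighborhoods by a kernel $K:\mathcal X^2\to[0,1]$ with $K(x,x)=1$. A graph corresponds to $K(x,y)=\mathbf 1\{y\in N[x]\}$. We assume that singletons, kernels, concepts and prediction rules are measurable. Throughout, $C$ denotes a universal constant that may change between occurrences.

For a labeling $c:\mathcal X\to\{0,1\}$ and a finite measure $\nu$, let

$$
s_\nu(x)=\int K(x,y)\,\nu(dy),\qquad b_\nu(x)=\int K(x,y)\mathbf 1\{c(y)\ne c(x)\}\,\nu(dy),\qquad \theta_\nu=\frac{b_\nu}{s_\nu},
$$

with $0/0=0$. Thus $\theta_\nu(x)$ is the fraction of the neighborhood that disagrees with $x$, and the conditional average is $\bar c_\nu(x)=|c(x)-\theta_\nu(x)|$. The loss of a predictor is $L(h)=\int(h-\bar c_\mu)^2d\mu$. The sample complexity $m(\epsilon,\delta)$ is the least sample size at which some possibly randomized learner has $\Pr(L(h)>\epsilon)\le\delta$ on every instance.

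We consider two models.

- In the **realizable model**, $K$ is a graph and $c$ belongs to a known class $\mathcal C$. We assume $\alpha_2\ge1$, since otherwise $\bar c_\mu=c$ and the problem is ordinary PAC learning.
- In the **noisy model**, $K$ is arbitrary and $(X,Y)$ has any distribution on $\mathcal X\times[0,1]$. The target is $\mathbb E[K(x,X)Y]/\mathbb E[K(x,X)]$. We set $\alpha_1=0$.

The notation above also covers the noisy model. Replace $Y$ by a Bernoulli variable with mean $Y$, which preserves the target. Then work on $\mathcal X\times\{0,1\}$, with $c(x,y)=y$ and a kernel that ignores the labels. Predictors in this model may depend only on $x$.

**Definition 3.1 (Separated pair).** A finite set $I\subseteq\mathcal X$ with weights $w:I\to(0,\infty)$ is *separated* if

$$
\sum_{y\in I\setminus\{x\}}K(x,y)\,w(y)\le w(x)\qquad\text{for all }x\in I.\tag{2}
$$

In the realizable model we also require that, for some $c\in\mathcal C$ and some finite measure $\nu$, the concept $c$ is constant on $I$ and $w=b_\nu$ on $I$. We write $w(I)=\sum_{x\in I}w(x)$.

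**Definition 3.2 (Separation and sharing numbers).** The *separation number* $\beta_\epsilon$ is the supremum of $|I|$ over separated pairs with $\epsilon\le w\le1$. The *sharing number* $\sigma$ is the supremum of $w(I)/\lambda(\mathcal X)$ over nonempty separated pairs and finite measures $\lambda$ with $w/2\le s_\lambda\le2w$ on $I$.

**Understanding the definitions.** Think of $w(x)$ as mass placed at $x$. Condition (2) says that the other points of $I$ do not outweigh $x$ in its own neighborhood. The condition $w=b_\nu$ supplies an equal mass of the opposite label, so that changing the mass at $x$ moves its conditional average. With noisy labels, this opposite mass can be placed at $x$ itself. The sharing number is large when a measure of small total mass makes up a substantial part of many separated neighborhoods.

For a graph, let $\alpha$ be its independence number. Let $\alpha_\star$ be the size of the largest independent set whose neighborhoods have a common point.

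**Fact 3.1.** *Let $0<\epsilon\le1/2$.*

*(a) In both models, $\sigma\ge1$ and $1\le\beta_\epsilon\le\beta_{\epsilon^2}\le2\beta_\epsilon$.*

*(b) In the realizable model with $\alpha_2<\infty$,*

$$
\frac{\alpha_2/2}{1+\log\alpha_2/\log(1/\epsilon)}\le\beta_\epsilon\le5\alpha_2\lceil\log_2(1/\epsilon)\rceil,\qquad\sigma\le6\min(\alpha_2,\alpha_\star).
$$

*If the graph is undirected, then $\beta_\epsilon\le2\alpha_2$.*

*(c) In the noisy model on a graph, $\alpha_\star\le\sigma\le6\alpha_\star$. If the graph is undirected, then $\alpha\le\beta_\epsilon\le2\alpha$.*

The proof is in Appendix A.

## 4 Sample Complexity in the Realizable Model

We first state three lemmas that hold in both models, and then give the learner and the main result. The proofs are in Appendices B and C.

The typical error of empirical averaging is controlled by

$$
\rho(\nu)=\int\frac{\theta_\nu}{1+s_\nu}\,d\nu .
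$$

**Lemma 4.1.** *For every finite measure $\nu$ and every $\eta\in(0,1/2]$, we have $\rho(\nu)\le64\beta_\eta+2\eta\,\nu(\mathcal X)$.*

**Key technical challenge: the confidence term.** Taking a median of independent runs multiplies the entire bound by $\log(1/\delta)$. To avoid this, we must understand the error on rare samples. On such samples a heavy neighborhood may be nearly empty, so its empirical average cannot be linearized.

We instead use a deterministic stability bound. Write $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$.

**Lemma 4.2.** *Let $\nu,\nu'$ be finite measures, and let $\kappa$ be a finitely supported measure with $\kappa\le\nu$ and $\kappa\le\nu'$. Then*

$$
\int(\theta_\nu-\theta_{\nu'})^2\,d\kappa\le C\sigma H^2(\nu,\nu').
$$

A sample conditioned on a rare event is biased. We show that it can be reweighted to remove the bias, at a Hellinger cost controlled by relative entropy. Lemma 4.2 then bounds the effect of reweighting. Identify a sample $S=(X_1,\dots,X_t)$ with the measure $\sum_i\delta_{X_i}$, and let

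$$
Z(S)=\sum_{i=1}^t\big(\bar c_S(X_i)-\bar c_\mu(X_i)\big)^2 .
$$

**Lemma 4.3.** *For every probability measure $Q\ll\mu^t$,*

$$
\mathbb E_QZ(S)\le C\rho(t\mu)+C\sigma\,\mathrm{KL}(Q\,\|\,\mu^t).
$$

**The learner.** Call an entry $x_i$ of a sequence a *sink* if $\sum_{j\ne i}K(x_i,x_j)<1$. In a graph, the sinks are distinct points and form an independent set.

We use the one-inclusion theorem of Haussler et al. (1994). It states that if a class has VC dimension at most $d$ on a finite set, then some rule predicts each label from all the other labels with at most $d$ mistakes in total, for every concept. Fix one such rule for each finite independent set, with $d=\alpha_1$.

Given a labeled sample $S$, define $g_S(x)$ as follows.

- If $s_S(x)\ge1$, output the $K(x,\cdot)$-weighted average of the sample labels.
- Otherwise $x$ is a sink of the sequence $(S,x)$. In the realizable model, apply the one-inclusion rule to the sinks of this sequence. In the noisy model, output $1/2$.

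Let $S_t$ be the first $t$ observations. From $2n$ observations, the learner returns

$$
h=\frac1n\sum_{t=n+1}^{2n}g_{S_{t-1}}.\tag{3}
$$

**Main result.** This learner is optimal for every graph and class.

**Theorem 1.** *There is a universal $\epsilon_0>0$ such that, in the realizable model, for all $\epsilon\le\epsilon_0$ and $\delta\le1/100$,*

$$
m(\epsilon,\delta)=\Theta\left(\frac{\alpha_1+\beta_\epsilon+\sigma\log(1/\delta)}{\epsilon}\right).
$$

*The implied constants are universal, and (3) attains the upper bound.*

**Takeaway.** In terms of the earlier parameters, Fact 3.1 gives

$$
m(\epsilon,\delta)=O\left(\frac{\alpha_1+\alpha_2\log(1/\epsilon)+\alpha_2\log(1/\delta)}{\epsilon}\right).
$$

Compared with (1), the two logarithms add, and neither multiplies $\alpha_1$. Section 6 shows that both logarithmic terms are needed.

**Caveats.** The result is statistical. We do not give efficient algorithms for the one-inclusion rule or for computing $\beta_\epsilon$ and $\sigma$. We have not optimized the constants, including $\epsilon_0$.

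## 5 Sample Complexity with Noise and Weights

Outcomes are often not a function of the features, and methods such as LIME weight neighbors by a kernel (Ribeiro et al., 2016). The noisy model allows both.

**Theorem 2.** *In the noisy model, for every kernel and all $\epsilon\le\epsilon_0$ and $\delta\le1/100$,*

$$
m(\epsilon,\delta)=\Theta\left(\frac{\beta_\epsilon+\sigma\log(1/\delta)}{\epsilon}\right).
$$

*The implied constants are universal, and (3) attains the upper bound.*

**Understanding the bound.** For an undirected graph, Fact 3.1 reduces the answer to two classical parameters:

$$
m(\epsilon,\delta)=\Theta\left(\frac{\alpha+\alpha_\star\log(1/\delta)}{\epsilon}\right).
$$

For a weighted example, take $K(x,y)=\exp(-\|x-y\|^2/r^2)$ on a bounded set $\mathcal X\subset\mathbb R^d$. Suppose $\mathcal X$ meets $M$ cells of a cubic grid with cell diameter $r$. Appendix A shows that

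$$
m(\epsilon,\delta)=\Theta_d\left(\frac{M+\log(1/\delta)}{\epsilon}\right).
$$

**Takeaway.** Kernel averaging, averaged over sample prefixes, is optimal for every kernel. With running sums, a prediction takes $O(n)$ kernel evaluations.

**Caveats.** Theorem 2 is a worst-case statement over all label distributions. It does not characterize the benefit of a known concept class when neighborhoods are weighted.

## 6 Examples

In each example the class contains one concept, so $\alpha_1=0$, and $\alpha_2=k$.

| Graph | Order of $\epsilon\cdot m(\epsilon,\delta)$ |
|---|---|
| Matching | $k+\log(1/\delta)$ |
| Star | $k\log(1/\delta)$ |
| Chains | $k\log(1/\epsilon)+\log(1/\delta)$ |
| Tree, for $\epsilon\ge1/k$ | $(k/\log k)\log(1/(\epsilon\delta))$ |

The rows follow from Theorem 1, Fact 3.1 and the calculations below.

**Matching.** Take $k$ disjoint undirected edges, each with differently labeled endpoints. The endpoints of one label are separated with unit weights, and $\alpha_\star=1$.

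**Star.** Take an undirected star whose $k$ leaves have the label opposite to the center. Let $I$ be the leaves, and let both $\nu$ and $\lambda$ be a unit mass at the center. This gives $\sigma\ge k$. So $\log(1/\delta)$ can multiply the dimension, which does not happen in ordinary PAC learning.

**Chains.** Take $k$ disjoint copies of $\{0,1,2,\dots\}$, with $N[x]=\{0,\dots,x\}$ and labels given by parity. Then $\alpha_\star=1$. In each copy, put $\nu(\{2j\})=2^j$ for $0\le j<\lfloor\log_2(1/\epsilon)\rfloor$. The corresponding points $2j+1$ have weights $2^{j+1}-1$, which satisfy (2). Rescaling gives $\beta_\epsilon\ge k\lfloor\log_2(1/\epsilon)\rfloor$.

**Tree.** Take a complete binary tree of depth $D$. Its leaves are points with label $0$ and singleton neighborhoods. For each node at depth $j\in\{0,\dots,D\}$, add $2^{D-j}$ points with label $1$, each pointing to all leaves of that node's subtree. Then $k=(D+1)2^D$ and $\alpha_\star<2^{D+1}$. The points added for the root give $\sigma\ge2^D$, as in the star.

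Fix a measure on the leaves and $a>0$. A node with mass in $[a,2a)$ has at most one child with mass at least $a$. A uniformly random path from the root to a leaf therefore meets at most two such nodes in expectation. It follows that at most $2^{D+1}$ added points have weight in $[a,2a)$. Hence $\beta_\epsilon\le2^{D+1}(1+\log_2(1/\epsilon))$, which matches Fact 3.1(b) when $\epsilon\ge1/k$. In particular, the division by $\log\alpha_2$ in (1) cannot be removed.

## 7 Conclusion and Future Work

The sample complexity of conditional averages is determined by a class term and two measures of overlap. Three questions remain: (1) characterizing weighted neighborhoods together with a concept class; (2) finding sharp rates for other losses; and (3) approximating $\beta_\epsilon$ and $\sigma$ efficiently on finite graphs.

## Appendix A: More on Separation and Sharing

**Proof of Fact 3.1.** (a) A separated singleton $\{x\}$ exists in both models, and $\lambda=w(x)\delta_x$ gives $\sigma\ge1$. Taking subsets and rescaling the weights both preserve separation. Splitting $[\epsilon^2,1]$ at $\epsilon$ therefore gives $\beta_{\epsilon^2}\le2\beta_\epsilon$.

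(b) At least half of a set witnessing $\alpha_2$ has one label. Call this part $I$, and form $\nu$ by adding a unit mass at one oppositely labeled neighbor of each point of $I$. Then $1\le b_\nu\le\alpha_2$ on $I$. This range is covered by at most $1+\log\alpha_2/\log(1/\epsilon)$ intervals of ratio $1/\epsilon$. The pigeonhole principle gives the lower bound on $\beta_\epsilon$.

Now let $(I,w)$ be separated. Every point of $I$ has an oppositely labeled neighbor, so independent subsets of $I$ have size at most $\alpha_2$. Among points whose weights are within a factor of two, (2) bounds the out-degree by two. The underlying undirected graph has average degree at most four, so by Turán's theorem a fifth of these points are independent. Summing over dyadic ranges gives the upper bound on $\beta_\epsilon$.

In an undirected graph, (2) forces adjacent points to have equal weights and no other neighbors in $I$. Thus half of $I$ is independent.

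To bound $\sigma$, note that for every nonempty $R\subseteq I$,

$$
\sum_{x\in R}w(x)\,w(\text{out-neighbors of }x\text{ in }R)=\sum_{x\in R}w(x)\,w(\text{in-neighbors of }x\text{ in }R).
$$

So some $x\in R$ has in-neighbor weight at most its out-neighbor weight, which is at most $w(x)$. Starting from $R=I$, select such a point, delete it together with its in- and out-neighbors, and repeat. The selected set $J$ is independent, and $w(I)\le3w(J)$. For $\lambda$ as in Definition 3.2,

$$
w(I)\le6\sum_{x\in J}\lambda(N[x])\le6\min(|J|,\alpha_\star)\,\lambda(\mathcal X).
$$

(c) The upper bounds follow from the same arguments. For the lower bounds, every independent set is separated with unit weights. If its neighborhoods share a point $y$, take $\lambda=\delta_y$. ∎

**Gaussian weights.** Within a grid cell, $K\ge1/e$. Applying (2) to the lightest point in a cell shows that a separated set has at most three points there. Hence $\beta_\epsilon\le3M$ and $\sup_y\sum_{x\in I}K(x,y)=O_d(1)$. Since $w(I)\le2\int\sum_{x\in I}K(x,y)\,\lambda(dy)$, we get $\sigma=O_d(1)$.

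Conversely, group the cells by their indices modulo a large integer depending only on $d$. Choose a group containing the most cells that meet $\mathcal X$, and take one point of $\mathcal X$ from each such cell. These $\Omega_d(M)$ points satisfy (2) with unit weights.

## Appendix B: Proofs of the Upper Bounds

We may assume that the parameters are finite. In the noisy model we work on $\mathcal X\times\{0,1\}$. A set there with constant label that satisfies (2) projects to a separated set in $\mathcal X$. Also, $\{s_\mu=0\}$ is $\mu$-null in that model, since otherwise independent draws from it would give arbitrarily large separated sets. The value of the target on this set is therefore irrelevant.

### B.1 Extracting separated pairs

**Lemma B.1.** *Let $c$ be constant on $V$, and let $w=b_{\nu^*}$ be positive on $V$ for some finite measure $\nu^*$. Let $\kappa$ be a finite measure on $V$ with $s_\kappa\le w$ on $V$ and $\int d\kappa/w<\infty$. Then there is a random separated pair $(I,w)$ with $I\subseteq V$ such that*

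$$
\mathbb E|I|\ge\frac14\int\frac{d\kappa}{w},\qquad\mathbb E\,w(I)\ge\frac{\kappa(V)}4 .
$$

*Proof.* Let $\Pi$ be a Poisson process on $V$ with intensity $d\kappa/(2w)$. Keep a point $x$ of $\Pi$ if the sum of $K(x,y)w(y)$ over the other points $y$ of $\Pi$ is strictly less than $w(x)$. The kept points are distinct, because $K(x,x)=1$, and they form a separated set $I$.

For fixed $x\in V$, the sum $\sum_{y\in\Pi}K(x,y)w(y)$ has mean $s_\kappa(x)/2\le w(x)/2$. The Mecke formula and Markov's inequality give, for every $f\ge0$,

$$
\mathbb E\sum_{x\in I}f(x)=\int\frac{f(x)}{2w(x)}\Pr\Big(\sum_{y\in\Pi}K(x,y)w(y)<w(x)\Big)\kappa(dx)\ge\frac14\int\frac fw\,d\kappa .
$$

Take $f=1$ and $f=w$. ∎

For a finite measure $\nu$, a label $\ell$ and an integer $r\ge0$, define

$$
E_{\ell,r}=\{x:c(x)=\ell,\ 2^{-r-1}<\theta_\nu(x)\le2^{-r}\},\qquad w_r=b_{2^{r+1}\nu}.
$$

These sets partition $\{\theta_\nu>0\}$, and

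$$
s_\nu<w_r\le2s_\nu\quad\text{on }E_{\ell,r}.\tag{4}
$$

### B.2 Proof of Lemma 4.1

Suppose $w_r$ varies by a factor of at most $1/\eta$ on $V\subseteq E_{\ell,r}$. By (4), Lemma B.1 applies to $\kappa=\nu|_V$. It gives $\int_Vd\nu/w_r\le4\beta_\eta$.

Split $E_{\ell,r}$ into three parts.

- The part with $1\le w_r\le1/\eta$ contributes at most $8\beta_\eta$ to $\int d\nu/(1+s_\nu)$, since $1/(1+s_\nu)\le2/w_r$.
- For $j\ge0$, the set where $2^{-j-1}\le w_r<2^{-j}$ has mass at most $4\beta_\eta2^{-j}$. The part with $w_r<1$ therefore also contributes at most $8\beta_\eta$.
- On the part with $w_r>1/\eta$, we have $\theta_\nu/(1+s_\nu)\le2\eta$.

Multiply the first two bounds by $2^{-r}\ge\theta_\nu$ and sum over $r$ and $\ell$. This gives $64\beta_\eta$. The third parts are disjoint and together contribute at most $2\eta\,\nu(\mathcal X)$. ∎

### B.3 Proof of Lemma 4.2

We first bound the neighborhood averaging operator, and then integrate along a path from $\nu$ to $\nu'$.

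*Step 1: the averaging operator.* For any finite measure $\nu\ge\kappa$ and nonnegative $g\in L^2(\nu)$, let $Tg=s_{g\nu}/s_\nu$ on the support of $\kappa$. We claim that

$$
\int_E(Tg)^2\,d\kappa\le64\sigma\int g^2\,d\nu\tag{5}
$$

in each of two cases:

1. $E=\{c=\ell\}$, and $g$ vanishes on $E$.
2. $E=E_{\ell,r}$, and $g$ is arbitrary.

Fix $u>0$. Let $V$ be the points of $E$ in the support of $\kappa$ with $u<Tg\le2u$, and put $\lambda=g\nu/u$. On $V$ we have $s_\nu<s_\lambda\le2s_\nu$. In the first case take $w=b_\lambda$, which equals $s_\lambda$ on $V$. In the second take $w=w_r$.

In both cases, $s_\kappa\le w$ and $w/2\le s_\lambda\le2w$ on $V$. Lemma B.1, applied to $\kappa|_V$, and the definition of $\sigma$ give

$$
\kappa(V)\le4\sigma\lambda(\mathcal X)=\frac{4\sigma}u\int g\,d\nu .
$$

Summing over $u,2u,4u,\dots$ yields $\kappa(E\cap\{Tg>u\})\le(8\sigma/u)\int g\,d\nu$.

We finish with the Marcinkiewicz argument. If $Tg>u$, then $T(g\mathbf 1\{g>u/2\})>u/2$. Therefore

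$$
\int_E(Tg)^2d\kappa\le\int_0^\infty2u\cdot\frac{16\sigma}{u}\int g\mathbf 1\{g>u/2\}\,d\nu\,du=64\sigma\int g^2d\nu .
$$

*Step 2: interpolation.* Using densities with respect to $\nu+\nu'$, define $\sqrt{d\nu_\tau}=(1-\tau)\sqrt{d\nu}+\tau\sqrt{d\nu'}$. Then $\nu_\tau\ge\kappa$. For $0<\tau<1$ we can write $\partial_\tau\nu_\tau=f_\tau\nu_\tau$, where $\int f_\tau^2d\nu_\tau=4H^2(\nu,\nu')$.

At a point in the support of $\kappa$, both $b_{\nu_\tau}$ and $s_{\nu_\tau}>0$ are polynomials in $\tau$. If the point has label $\ell$, the quotient rule gives

$$
|\partial_\tau\theta_{\nu_\tau}|\le T\big(|f_\tau|\mathbf 1\{c\ne\ell\}\big)+\theta_{\nu_\tau}\,T|f_\tau|,
$$

where $T$ and the sets $E_{\ell,r}$ are now formed from $\nu_\tau$. Apply the first case of (5) to the first term. Apply the second case to the second term on each $E_{\ell,r}$, where $\theta_{\nu_\tau}^2\le4^{-r}$. Summing over $\ell$ and $r$ gives

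$$
\int|\partial_\tau\theta_{\nu_\tau}|^2d\kappa\le C\sigma H^2(\nu,\nu').
$$

Integrating over $\tau$ and using Cauchy–Schwarz completes the proof. ∎

### B.4 Proof of Lemma 4.3

Let $\Delta=\mathrm{KL}(Q\|\mu^t)$. Let $q_i$ be the density with respect to $\mu$ of the conditional law of $X_i$ given the past under $Q$. Set $q_i\equiv1$ on histories of density zero. The chain rule and $H^2\le\mathrm{KL}$ give

$$
\mathbb E_Q\sum_i\int(\sqrt{q_i}-1)^2d\mu\le\Delta.\tag{6}
$$

*Step 1: reweighting.* Define

$$
\omega_i=\min\{2,1/q_i(X_i)\},\qquad\lambda_i=\omega_i\delta_{X_i}+(1-2q_i)_+\,\mu,\qquad\nu=\sum_i\lambda_i .
$$

Since $\min(2q,1)+(1-2q)_+=1$, the conditional mean of $\lambda_i$ given the past is exactly $\mu$.

The function $H^2$ is jointly convex and homogeneous of degree one, hence subadditive. Thus

$$
H^2(S,\nu)\le\sum_i\Big[(1-\sqrt{\omega_i})^2+\int(1-2q_i)_+\,d\mu\Big].
$$

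For every $q\ge0$,

$$
q\big(1-\sqrt{\min(2,1/q)}\big)^2\le(\sqrt q-1)^2,\qquad(1-2q)_++q\mathbf 1\{q>2\}\le12(\sqrt q-1)^2 .
$$

Let $J=\{i:q_i(X_i)\le2\}$. These inequalities and (6) imply

$$
\mathbb E_QH^2(S,\nu)\le13\Delta,\qquad\mathbb E_Q(t-|J|)\le12\Delta .
$$

The measure $\kappa=\frac12\sum_{i\in J}\delta_{X_i}$ lies below both $S$ and $\nu$, and

$$
Z(S)\le(t-|J|)+4\int(\theta_S-\theta_\nu)^2d\kappa+2\sum_{i\in J}\big(\theta_\nu(X_i)-\theta_\mu(X_i)\big)^2.\tag{7}
$$

By Lemma 4.2 and $\sigma\ge1$, the first two terms have expectation at most $C\sigma\Delta$.

*Step 2: error after reweighting.* Fix $i$ and $x$. Let $\mathbb E^{i,x}$ refer to the process in which $X_i$ is set to $x$, and every other $X_j$ is drawn from $q_j\mu$ given its past. Then

$$
\mathbb E_Q\big[\mathbf 1\{i\in J\}(\theta_\nu-\theta_\mu)^2(X_i)\big]\le2\int\mathbb E^{i,x}\big[\mathbf 1\{q_i(x)\le2\}(\theta_\nu-\theta_\mu)^2(x)\big]\,\mu(dx).\tag{8}
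$$

Abbreviate $p=s_\mu(x)\le1$, $\theta=\theta_\mu(x)$ and $u=tp$. Put $s_j=s_{\lambda_j}(x)\in[0,3]$ and $b_j=b_{\lambda_j}(x)$, with sums $s$ and $b$.

For $j\ne i$, the following hold conditionally on the past.

- The means of $s_j$ and $b_j$ are $p$ and $\theta p$.
- The variance of $b_j-\theta s_j$ is at most $2\theta p$. Indeed, $q\min(2,1/q)^2\le2$, and
$$
\int K(x,y)^2\big(\mathbf 1\{c(y)\ne c(x)\}-\theta\big)^2\mu(dy)\le p\theta(1-\theta).
$$
- By convexity on $[0,3]$, the mean of $e^{-s_j}$ is at most $1-p(1-e^{-3})/3\le e^{-p/4}$.

At the remaining index, $b_i\le\theta p$ and $|b_i-\theta s_i|\le3\theta$. Orthogonality of martingale increments gives

$$
\mathbb E^{i,x}(b-\theta s)^2\le4u\theta+18\theta^2\le18\theta(1+u).
$$

Successive conditioning, together with $b_je^{-s}\le b_j\prod_{l\ne i,j}e^{-s_l}$, gives

$$
\mathbb E^{i,x}e^{-s}\le2e^{-u/4},\qquad\mathbb E^{i,x}[be^{-s}]\le2u\theta e^{-u/4}.
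$$

On the event $q_i(x)\le2$, we have $s\ge\omega_i\ge1/2$. If also $s\ge u/8$, then $s\ge(1+u)/10$. If $s<u/8$, we use $(b/s-\theta)^2\le2b+\theta$. So on this event,

$$
(b/s-\theta)^2\le\frac{100(b-\theta s)^2}{(1+u)^2}+(2b+\theta)e^{u/8-s}.
$$

The right side has expectation at most $C\theta/(1+u)$. Substituting in (8) and summing over $i$ bounds the expectation of the last term of (7) by

$$
Ct\int\frac{\theta_\mu}{1+ts_\mu}\,d\mu=C\rho(t\mu).\qquad∎
$$

### B.5 The upper bounds in Theorems 1 and 2

*Step 1: leave-one-out error.* For a sample $S$ of size $t$, let $S^{-i}$ omit its $i$th entry, and define

$$
R(S)=\sum_{i=1}^t\big(g_{S^{-i}}(X_i)-\bar c_\mu(X_i)\big)^2 .
$$

We compare $g_{S^{-i}}(X_i)$ with $\bar c_S(X_i)$. If $X_i$ is not a sink, then $s_S(X_i)\ge2$, and the absolute difference is

$$
\frac{\theta_S(X_i)}{s_S(X_i)-1}\le\min\Big\{1,\frac{3\theta_S(X_i)}{1+s_S(X_i)}\Big\}.
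$$

The squared differences at these entries sum to at most $3\rho(S)$.

In the realizable model, $\bar c_S=c$ at the sinks, and the one-inclusion rule makes at most $\alpha_1$ mistakes there. In the noisy model, the sinks are separated with unit weights, so there are at most $\beta_\epsilon$ of them. In both models,

$$
R(S)\le2(\alpha_1+\beta_\epsilon)+6\rho(S)+2Z(S).
$$

Apply Lemma 4.3, Lemma 4.1 with $\eta=\epsilon^2$, and Fact 3.1(a). For every $Q\ll\mu^t$,

$$
\mathbb E_QR(S)\le C\big(\alpha_1+\beta_\epsilon+\epsilon^2t+\sigma\,\mathrm{KL}(Q\|\mu^t)\big).\tag{9}
$$

*Step 2: test error.* We use the two martingales of Aden-Ali et al. (2023). All sums below run over $n<t\le2n$. Let

$$
\xi_t=\big(g_{S_{t-1}}(X_t)-\bar c_\mu(X_t)\big)^2\in[0,1].
$$

Given $S_{t-1}$, its mean is $L(g_{S_{t-1}})$. Given the unordered sample $S_t$ and $X_{t+1},\dots,X_{2n}$, its mean is $R(S_t)/t$, by exchangeability. The latter information determines all later $\xi_{t'}$ and all $R(S_{t'})$ with $t'\ge t$.

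A variable $\xi\in[0,1]$ with mean $a$ satisfies $\mathbb Ee^{-\xi}\le e^{-a/2}$ and $\mathbb Ee^{\xi}\le e^{2a}$. Conditioning successively in each direction therefore gives

$$
\mathbb E\exp\sum_t\Big(\tfrac12L(g_{S_{t-1}})-\xi_t\Big)\le1,\qquad\mathbb E\exp\sum_t\Big(\xi_t-\frac{2R(S_t)}t\Big)\le1 .
$$

Suppose the event $F=\{L(h)>\epsilon\}$ has positive probability. Let $Q$ be the law of the sample conditioned on $F$, and let $\Delta=\log(1/\Pr(F))$. The law of each prefix $S_t$ under $Q$ has relative entropy at most $\Delta$ with respect to $\mu^t$.

If $\mathbb Ee^U\le1$, Jensen's inequality gives $\mathbb E_QU\le\Delta$. Apply this to both exponents above, and then use convexity of $L$ and (9):

$$
n\epsilon\le\mathbb E_Q\sum_tL(g_{S_{t-1}})\le4\Delta+4\sum_t\frac{\mathbb E_QR(S_t)}t\le C\big(\alpha_1+\beta_\epsilon+\epsilon^2n+\sigma\Delta\big).
$$

For $\epsilon_0$ small enough, the term $C\epsilon^2n$ is at most $n\epsilon/2$. If $n\epsilon>2C(\alpha_1+\beta_\epsilon+\sigma\log(1/\delta))$, it follows that $\Delta>\log(1/\delta)$. Hence $\Pr(F)<\delta$. ∎

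## Appendix C: Proofs of the Lower Bounds

It suffices to prove a lower bound for each term separately. The arguments use finite witnesses, so they also show that $m(\epsilon,\delta)=\infty$ when a parameter is infinite.

### C.1 The class term

This reduction is as in Bressan et al. (2026). For a distribution on a shattered independent set, $\bar c_\mu=c$ on that set. Rounding $h$ gives a classifier with error at most $4L(h)$.

Learning a class of VC dimension $d$ to error $\epsilon'\le1/8$ with failure probability at most $1/100$ requires at least $(d-1)/(32\epsilon')$ examples (Ehrenfeucht et al., 1989). Thus $m(\epsilon,\delta)=\Omega((\alpha_1-1)/\epsilon)$. The missing $1/\epsilon$ is covered by the separation term.

### C.2 Two preliminary observations

Let $(I,w)$ be separated, and put $W=w(I)$. There is a measure $\nu$, carried by the label opposite to that of $I$, such that

$$
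w\le b_\nu=s_\nu\le2w\quad\text{on }I,\qquad\nu(\mathcal X)\le W.\tag{10}
$$

In the realizable model, restrict the measure in Definition 3.1 to the oppositely labeled neighbors of $I$. In the noisy model, identify $I$ with $I\times\{0\}$ and take $\nu=\sum_{x\in I}w(x)\delta_{(x,1)}$.

Second, normalizing a measure does not change its conditional averages. If two measures have total mass at least $M$, their normalizations have squared Hellinger distance at most $1/M$ times the original one. This holds because projection onto a ball in a Hilbert space is a contraction.

### C.3 The separation term

We use Assouad's method. Take a separated pair with $\sqrt\epsilon\le w\le1$ and $k=|I|$. Let $A=30000$ and

$$
\gamma_x^2=\frac{A\epsilon W}{k\,w(x)}\le A\sqrt\epsilon\le\frac14,
$$

where the last inequality holds for small $\epsilon_0$. For $\tau\in\{-1,1\}^I$, let $\mu_\tau$ be the normalization of

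$$
\nu_\tau=\nu+\sum_{x\in I}(1+\tau_x\gamma_x)\,w(x)\,\delta_x .
$$

The total mass of $\nu_\tau$ lies in $[W/2,5W/2]$. By (2) and (10), $b_{\nu_\tau}(x)\ge w(x)$ and $s_{\nu_\tau}(x)\le5w(x)$ on $I$.

Flipping $\tau_x$ leaves $b_{\nu_\tau}(x)$ unchanged and changes $s_{\nu_\tau}(x)$ by $2\gamma_xw(x)$. It therefore moves the target at $x$ by at least $2\gamma_x/25$. Since $(\sqrt{1+\gamma}-\sqrt{1-\gamma})^2\le2\gamma^2$, the two distributions have squared Hellinger distance at most

$$
4\gamma_x^2w(x)/W=4A\epsilon/k .
$$

For $n\le k/(16A\epsilon)$, their $n$-fold products are within $1/2$ in total variation.

Say that $h$ *misses* $x$ if $|h(x)-\bar c_{\mu_\tau}(x)|\ge\gamma_x/25$. With the other signs fixed, every prediction misses $x$ for at least one value of $\tau_x$. For uniformly random $\tau$, each point is therefore missed with probability at least $1/4$. At most $k$ points can be missed, so with probability at least $1/7$ there are at least $k/8$ misses.

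Each miss contributes at least

$$
\frac{w(x)}{5W}\cdot\frac{\gamma_x^2}{625}=\frac{A\epsilon}{3125k}
$$

to the loss, so $k/8$ misses make the loss exceed $\epsilon$. Hence the learner fails with probability at least $1/7$ for some $\tau$. Taking the supremum over pairs and using Fact 3.1(a),

$$
m(\epsilon,\delta)=\Omega(\beta_{\sqrt\epsilon}/\epsilon)=\Omega(\beta_\epsilon/\epsilon).
$$

### C.4 The sharing term

We use Le Cam's method. Take $(I,w,\lambda)$ as in Definition 3.2, with $\sigma'=W/\lambda(\mathcal X)\ge1$. In the noisy model, place $\lambda$ on label $1$. Let $\chi$ equal $-1$ on the label of $I$ and $+1$ on the other label. For $|z|\le1$, let $\mu_z$ be the normalization of

$$
\nu_z=\nu+\sum_{x\in I}w(x)\delta_x+(1+z\chi)\lambda .
$$

The total mass of $\nu_z$ lies in $[W,4W]$.

Fix $x\in I$, and write $b=b_{\nu_z}(x)$ and $a=s_{\nu_z}(x)-b$. Then $a,b\ge w(x)$ and $a+b\le8w(x)$. Also $\partial_zb\ge0\ge\partial_za$, and $\partial_zb-\partial_za=s_\lambda(x)\ge w(x)/2$. Hence

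$$
\partial_z\theta_{\nu_z}(x)=\frac{a\,\partial_zb-b\,\partial_za}{(a+b)^2}\ge\frac1{128}.
$$

Take $\gamma^2=10^5\epsilon$, which is at most $1/2$ for small $\epsilon_0$. The targets under $\mu_\gamma$ and $\mu_{-\gamma}$ differ by at least $\gamma/64$ throughout $I$. Both distributions give $x$ mass at least $w(x)/(4W)$. The two losses of any predictor therefore sum to at least

$$
\frac14\cdot\frac12\Big(\frac\gamma{64}\Big)^2>2\epsilon .
$$

A successful learner thus yields a test between these distributions whose two error probabilities sum to at most $2\delta$.

On the other hand, $H^2(\mu_\gamma,\mu_{-\gamma})\le2\gamma^2/\sigma'\le1$. By Le Cam's inequality, the error probabilities of any test on $n$ samples sum to at least

$$
\tfrac12\big(1-\tfrac12H^2(\mu_\gamma,\mu_{-\gamma})\big)^{2n}\ge\tfrac12e^{-4n\gamma^2/\sigma'}.
$$

It follows that $n\ge\sigma'\log(1/(4\delta))/(4\gamma^2)$. Taking the supremum over $\sigma'$ gives $m(\epsilon,\delta)=\Omega(\sigma\log(1/\delta)/\epsilon)$. This completes the proofs of Theorems 1 and 2. ∎
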